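\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ud}{\mathrm d}
\newcommand{\bE}{\mathbb E}
\newcommand{\CE}{\mathcal E}
\newcommand{\bu}{\mathbf u}
\newcommand{\cL}{\mathcal L}

\begin{document}

\title[Insurance and prevention for contagious risk models]{Market insurance and prevention for contagious risk models: substitutes or complements?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how insurance coverage affects optimal dynamic prevention when claims trigger further claims. The agent is risk neutral or has exponential utility, the interest rate is zero, and the premium does not depend on effort. The arrival intensity is an increasing and submodular function of the past claim times, as for a linear Hawkes process with any bounded nonnegative kernel. We determine exactly which self-protection technologies make insurance and self-protection substitutes in all such models with finite value. For a risk-neutral agent the criterion is a convexity condition, satisfied by convex costs with log-convex impact functions. For a risk-averse agent no nontrivial technology qualifies: in some time-inhomogeneous Hawkes model, more insurance strictly raises the initial optimal effort. If effort is unbounded and only exposures above a given level are considered, the sole exception is an impact that is exponential in expenditure. Under risk aversion, self-insurance that can remove the whole loss may also become a complement of market insurance, contrary to the static conclusion of Ehrlich and Becker. Finally, we consider exponential kernels whose jump does not exceed the baseline intensity. If the optimal effort saturates at large exposures and the value is finite, the convexity condition restores substitution for every risk aversion, and the optimal effort is nondecreasing in the intensity and in the remaining horizon.
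\end{abstract}

\maketitle

\section{Introduction}

Many insured losses prepare the ground for later ones. An intrusion into a computer network exposes credentials for the next attack, an infected animal endangers the herd, and a breakdown strains the remaining equipment. For such risks, self-protection, which lowers the frequency of claims, also removes the claims that would have followed. Self-insurance, which lowers their size, is chosen in the knowledge that a loss announces further losses. Insurers and regulators need to know whether wider coverage weakens or strengthens these efforts.

The reference point is the one-period analysis of Ehrlich and Becker \cite{EB}, whose conclusions are usually summarized as follows.

(A) Self-insurance is a substitute for market insurance.

(B) Self-protection may be a complement of market insurance.

\noindent In \cite{EB}, complementarity is driven by a premium that rewards self-protection. We remove this channel, and we remove wealth effects by using exponential utility. With Poisson claims, each kind of effort taken alone is then a substitute for insurance. Any reversal must therefore come from contagion.

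Dynamic self-protection under exponential utility was studied in \cite{BHK} for compound Poisson losses and in \cite{BCCS} for jump clusters; see \cite{KS} for a ruin criterion. Ceci and Cretarola \cite{CC} start from (A) and (B), combine the two kinds of effort, and characterize the optimum in general risk models by a backward stochastic differential equation (BSDE). For a Markovian intensity that does not jump with the claims, they show that the optimal effort minimizes a static Hamiltonian. Under self-excitation the effort depends on the unknown solution of the BSDE, and its response to coverage is left undetermined. Qualitative results for clustered losses appear in \cite{CC2,CFHO}, where the control does not alter the self-exciting arrival process. Control problems with general kernels are treated by approximation in \cite{KT}. We know of no earlier answer to (A) and (B) when prevention acts on the contagion itself.

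In this paper we give such an answer for intensities that are increasing and submodular in the past claim times. We assume throughout a zero interest rate and a finite value. Let $p$ be the agent's \emph{exposure}, that is, the arrival intensity times the risk-adjusted cost of a claim and of its consequences. Let $g(p)$ be the fraction of claims that the agent optimally leaves unprevented, and put $k(p)=pg(p)$. Our main result, Theorem \ref{main}, concerns pure self-protection. Fix $p_0\ge0$ such that $g$ is not constant above $p_0$. A higher retention raises the exposure, and hence the effort, in \emph{every} model whose baseline exposure exceeds $p_0$ if and only if
\begin{itemize}
\item $k$ is nondecreasing on $(p_0,\infty)$, when the agent is risk neutral;
\item $k$ is constant on $(p_0,\infty)$, when the agent is risk averse.
\end{itemize}
The first condition holds for convex costs and log-convex impact functions. Log-convexity is used in \cite[Section 5]{CC} to make the Hamiltonian convex, and in \cite{Ba,Le} to bound static security expenditure. The second condition singles out the exponential technology of Gordon and Loeb \cite{GL}. It cannot hold for $p_0=0$. Thus, for every nontrivial technology and every positive risk aversion, there is a Hawkes model in which more insurance strictly increases the initial optimal self-protection.

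Two further results complete the picture. Theorem \ref{selfins} shows that (A) can fail for a risk-averse agent with bounded efforts who is able to self-insure completely. More coverage can then move both initial efforts from almost zero to almost maximal. All our counterexamples have time-dependent baselines. Theorem \ref{markov} deals instead with the time-homogeneous exponential Hawkes model. If $k$ is nondecreasing, the effort saturates at large exposures, and the jump of the intensity is at most its baseline, then substitution holds for every risk aversion. Moreover, the effort can only rise at a claim and fall between claims.

For general memory we use the uniformization device of Lippman \cite{Li} and propagate inequalities through a value iteration, as is customary in queueing control \cite{Ko}; see \cite{To} for the underlying lattice methods. The main point is to identify when submodularity in the whole claim history survives the optimization.

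Section \ref{sec:model} describes the model, and Section \ref{sec:opt} proves a verification theorem. Section \ref{sec:sp} contains the classification for self-protection, and Section \ref{sec:si} adds self-insurance. Section \ref{sec:markov} treats the Markovian case. The necessity part of Theorem \ref{main} is proved in Appendix \ref{app}.

\section{Modeling framework}\label{sec:model}

Fix a horizon $T>0$. A claim history is an element $\nu$ of the set $\mathcal N$ of finite counting measures on $[0,T]$, and $|\nu|$ is its total mass. For a function $f$ on $[0,T]\times\mathcal N$ we write
\[
\nabla_r f(t,\nu)=f(t,\nu+\delta_r)-f(t,\nu).
\]
We call $f$ \emph{increasing} if $\nabla_rf\ge0$, and \emph{submodular} if $\nabla_r\nabla_sf\le0$, for all $r,s\in[0,T]$. Under null effort, claims arrive with intensity $\lambda(t,\nu)$.

\begin{assumption}\label{ass}
The function $\lambda$ is Borel, increasing and submodular, and $\lambda(t,\nu)$ depends only on the restriction of $\nu$ to $[0,t)$. There are constants $\beta,C>0$ such that $\beta\le\lambda(t,\nu)\le C(1+|\nu|)$.
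\end{assumption}

Examples are the Hawkes intensities
\[
\lambda(t,\nu)=\Phi\Big(\mu(t)+\int_{[0,t)}\varphi(t,s)\,\nu(\ud s)\Big),
\]
where $\mu,\varphi\ge0$ are bounded and Borel, $\inf\mu>0$, and $\Phi:(0,\infty)\to(0,\infty)$ is nondecreasing and concave. When $\Phi(x)=x$ we speak of a \emph{linear Hawkes model}.

Let $\eta\ge0$ be the risk aversion. Set
\[
\psi(y)=\frac{e^{\eta y}-1}{\eta}\quad\text{if }\eta>0,\qquad \psi(y)=y\quad\text{if }\eta=0 .
\]
The certainty equivalent of a cost $X\ge0$ is $\CE[X]=\psi^{-1}(\bE[\psi(X)])$. The claim sizes $Z_i>0$ are i.i.d.\ with law $F$, and $\bE[\psi(Z_1)]<\infty$. The function $d(x)=\CE[xZ_1]$ is continuous and strictly increasing on $[0,1]$.

Prevention is modeled as in \cite{CC}. A strategy is a predictable process $\bu=(u^{(1)},u^{(2)})$ with values in $U=U_1\times U_2$. Here $U_2=[0,\zeta_2]$, and $U_1$ is either $[0,\zeta_1]$ or $[0,\infty)$, with $\zeta_i\geq0$. The impact functions $\gamma_1:U_1\to(0,1]$ and $\gamma_2:U_2\to[0,1]$ are continuous and strictly decreasing, with $\gamma_i(0)=1$. The costs $c_i$ are continuous and strictly increasing, with $c_i(0)=0$, and $c_1$ is unbounded if $U_1$ is. We call $(U_1,c_1,\gamma_1)$ the \emph{self-protection technology}.

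Starting from $(t,\nu)$, let $\nu_s=\nu+\sum_{t<T_i\le s}\delta_{T_i}$. On the canonical space of the marked point process $(T_i,Z_i)$ there is a unique law $\mathbf P^\bu$ with compensator
\[
\gamma_1(u_s^{(1)})\,\lambda(s,\nu_{s-})\,F(\ud z)\,\ud s,
\]
see \cite{Ja}. The linear growth of $\lambda$ excludes explosion.

As in \cite{BHK,BCCS} and \cite[Section 4]{CC}, the agent holds a proportional contract with retention $\theta\in(0,1]$. The premium is paid at time $0$ and does not depend on $\bu$. The interest rate is zero. The costs borne on $(t,s]$ are
\[
C^\bu_{t,s}=\int_t^s\big(c_1(u^{(1)}_r)+c_2(u^{(2)}_r)\big)\ud r+\sum_{t<T_i\le s}\theta\gamma_2(u^{(2)}_{T_i})Z_i .
\]
Maximizing the expected exponential utility of terminal wealth, or its mean if $\eta=0$, amounts to solving
\[
w_\theta(t,\nu)=\inf_\bu\CE^\bu[C^\bu_{t,T}].
\]

\begin{definition}
The model is \emph{finite} at retention $\theta$ if $w_\theta$ is bounded on $\{|\nu|\le n\}$ for each $n$.
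\end{definition}

Finiteness passes to smaller retentions, and it is automatic when $\eta=0$. It also holds in a linear Hawkes model with a bounded number of generations, because the number of claims under null effort then has all exponential moments.

\begin{remark}
We compare efforts at two retentions $\theta<\theta'$. The premium enters the certainty equivalent additively. So, if it equals $\pi(1-\theta)$, the retention chosen from any given menu is nondecreasing in $\pi$. On the menu $\{\theta,\theta'\}$, a large enough rise in $\pi$ moves the agent to $\theta'$. This links our statements to (A) and (B).
\end{remark}

\section{The optimization problem}\label{sec:opt}

The existence theorem in \cite{CC} assumes that the cumulative loss has all exponential moments. This fails for exponential Hawkes claims, whose number dominates a negative binomial variable. We therefore construct the value directly, using the martingale optimality principle \cite{EK}. The construction is also our main tool in Section \ref{sec:sp}.

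For $\lambda,D\ge0$ put
\begin{equation}\label{G}
\begin{split}
\Psi^\bu_\theta(\lambda,D)&=c_1(u^{(1)})+c_2(u^{(2)})+\gamma_1(u^{(1)})\,\lambda\,\psi\big(d(\theta\gamma_2(u^{(2)}))+D\big),\\
G_\theta(\lambda,D)&=\min_{\bu\in U}\Psi_\theta^\bu(\lambda,D).
\end{split}
\end{equation}
The function $G_\theta$ is nondecreasing in both variables and locally Lipschitz. We omit $\theta$ when it is fixed.

Fix $K\ge\beta$. Let $\mathcal C_K$ be the set of increasing Borel functions $f$ such that $0\le f(t,\nu)\le(T-t)G(K,0)$. Let $\kappa>0$ be a Lipschitz constant of $G(\lambda,\cdot)$ on $[0,TG(K,0)]$, valid for all $\lambda\le K$. Define
\begin{equation}\label{BT}
\begin{split}
\mathcal Bf(t,\nu)&=\kappa f(t,\nu)+G\big(\lambda(t,\nu)\wedge K,\nabla_tf(t,\nu)\big),\\
\mathcal Tf(t,\nu)&=\int_t^Te^{-\kappa(s-t)}\mathcal Bf(s,\nu)\,\ud s .
\end{split}
\end{equation}

\begin{lemma}\label{fix}
The iterates $\mathcal T^m0$ converge uniformly to the unique $w^K\in\mathcal C_K$ satisfying
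\begin{equation}\label{HJBK}
w^K(t,\nu)=\int_t^TG\big(\lambda(s,\nu)\wedge K,\nabla_sw^K(s,\nu)\big)\ud s .
\end{equation}
Moreover, $w^K$ is nondecreasing in $K$.
\end{lemma}

\begin{proof}
For two pairs $a\le b$ and $a'\le b'$ in $[0,TG(K,0)]$, and $\lambda\le K$, there is $\rho\in[0,\kappa]$ such that
\begin{equation}\label{mix}
\kappa a'+G(\lambda,b'-a')-\kappa a-G(\lambda,b-a)=(\kappa-\rho)(a'-a)+\rho(b'-b).
\end{equation}
Hence $\mathcal B$ preserves order, maps increasing functions to increasing functions, and is $\kappa$-Lipschitz in the supremum norm. Also $0\le\mathcal Bf(s,\nu)\le(\kappa(T-s)+1)G(K,0)$. Thus $\mathcal T$ maps $\mathcal C_K$ into itself and is a contraction with constant $1-e^{-\kappa T}$. The equation $f=\mathcal Tf$ is equivalent to \eqref{HJBK}, which does not involve $\kappa$. Monotonicity in $K$ follows by comparing the iterates for a common $\kappa$.
\end{proof}

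The \emph{contagion cost} of a claim at time $t$ is $D_\theta(t,\nu)=\nabla_tw_\theta(t,\nu)$.

\begin{theorem}[Verification Theorem]\label{ver}
In a finite model, $w^K\uparrow w$ as $K\to\infty$, and
\begin{equation}\label{HJB}
w(t,\nu)=\int_t^TG\big(\lambda(s,\nu),D(s,\nu)\big)\ud s .
\end{equation}
An optimal strategy exists. A strategy is optimal if and only if it attains the minimum in \eqref{G} at $(\lambda(s,\nu_{s-}),D(s,\nu_{s-}))$, $\ud s\otimes\mathbf P^\bu$-a.e. Finally,
\begin{equation}\label{DPP}
w(t,\nu)=\min_\bu\CE^\bu\big[C^\bu_{t,s}+w(s,\nu_s)\big],\qquad t\le s\le T .
\end{equation}
\end{theorem}

\begin{proof}
Let $\bu$ have finite cost, and put $Y^K_s=\psi(C^\bu_{t,s}+w^K(s,\nu_s))$. We have $\psi(a+b)-\psi(a)=\psi'(a)\psi(b)$ and $\bE[\psi(xZ_1+D)]=\psi(d(x)+D)$. Therefore $Y^K$ is the sum of a local martingale and a drift with density
\begin{equation}\label{drift}
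\psi'\big(C^\bu_{t,s}+w^K\big)\big[\Psi^{\bu_s}(\lambda,\nabla_sw^K)-G(\lambda\wedge K,\nabla_sw^K)\big]\ge0,
\end{equation}
all functions being evaluated at $(s,\nu_{s-})$. The process $Y^K$ is dominated by the integrable variable $\psi(C^\bu_{t,T}+TG(K,0))$, so it is a submartingale. It follows that $w^\infty:=\lim_Kw^K\le w$.

In particular, $w^\infty$ is bounded on each set $\{|\nu|\le n\}$. By dominated convergence it satisfies \eqref{HJBK} with $K=\infty$. Take a strategy that attains the minimum in \eqref{G} at $(\lambda,\nabla_sw^\infty)$; one exists by measurable selection. Then the drift of $Y^\infty$ vanishes, so $Y^\infty$ is a nonnegative local martingale. Hence $\CE^\bu[C^\bu_{t,T}]\le w^\infty(t,\nu)$. Thus $w=w^\infty$ and the strategy is optimal.

For any strategy with finite cost, $Y^\infty$ is a submartingale by monotone convergence. If the strategy is optimal, $Y^\infty$ has constant expectation, so it is a martingale and its drift vanishes. The same two facts give \eqref{DPP}, since any strategy can be continued optimally after $s$.
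\end{proof}

\begin{remark}\label{stab}
If two Hamiltonians satisfy $|G-\widetilde G|\le\varepsilon$, then \eqref{mix} shows by induction that their iterates differ by at most $\varepsilon(T-t)$. The proof above uses only the local boundedness of $w^\infty$. Hence one model is finite if the other is, and $|w-\widetilde w|\le\varepsilon T$.
\end{remark}

\section{The self-protection problem and market insurance}\label{sec:sp}

In this section $U_2=\{0\}$ and $U_1\ne\{0\}$. Then $G_\theta(\lambda,D)=H(\lambda\psi(d(\theta)+D))$, where
\begin{equation}\label{H}
H(p)=\min_{u\in U_1}\{c_1(u)+p\gamma_1(u)\},\qquad p\ge0 .
\end{equation}
The function $H$ is concave, increasing and $1$-Lipschitz. Let $g$ be its right derivative, which is the value of $\gamma_1$ at the largest minimizer. Then $g$ is positive, nonincreasing and not constant, and $g(0+)=1$. Put
\[
k(p)=p\,g(p).
\]
Note that $k$ is nondecreasing exactly when $H(p)$ is convex as a function of $\log p$.

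By Theorem \ref{ver}, the optimal efforts are the minimizers in \eqref{H} at the \emph{exposure}
\[
p_\theta(t,\nu)=\lambda(t,\nu)\,\psi\big(d(\theta)+D_\theta(t,\nu)\big)\ \ge\ \beta\psi(d(\theta)).
\]
Every minimizer $u$ at $p>0$ satisfies $g(p)\le\gamma_1(u)\le g(p-)$. So a strictly larger exposure never gives a smaller effort. It gives a strictly larger effort if $g$ takes two different values strictly between the two exposures.

We first give a sufficient condition for substitution. Set
\[
\varphi(t,r)=\nabla_r\lambda(t,0),\qquad \bar n=\sup_r\int_r^T\varphi(t,r)\,\ud t .
\]
In a linear Hawkes model, $\bar n$ is the largest mean number of direct offspring of a claim.

\begin{theorem}\label{suff}
Let Assumption \ref{ass} hold, let $\theta<\theta'$, and let the model be finite at $\theta'$. Write $d=d(\theta)$ and $d'=d(\theta')$. Let $\bar y$ be either $+\infty$ or a positive number with $d'+\bar n\psi(\bar y)\le\bar y$. Put $\chi=1-e^{-\eta\bar y}$, with $\chi=0$ if $\eta=0$. Assume that
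\begin{equation}\label{band}
pg(p)\text{ is nondecreasing and }p^\chi g(p)\text{ is nonincreasing on }[\beta\psi(d),\infty).
\end{equation}
Then:
\begin{itemize}
\item[(i)] $w_\theta$ is submodular;
\item[(ii)] the optimally protected intensity $g(p_\theta)\lambda$ is increasing in the claim history;
\item[(iii)] $D_\theta\le D_{\theta'}$, and hence $p_\theta<p_{\theta'}$, at every time and after every history.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: the Hamiltonian.} Let $\Gamma(\lambda,y)=H(\lambda\psi(y))$ for $\lambda\ge\beta$ and real $y\in[d,\bar y]$. It is nondecreasing in both variables and concave in $\lambda$. With $p=\lambda\psi(y)$, its right derivative in $y$ is
\[
k(p)\frac{\psi'(y)}{\psi(y)}=\lambda^{1-\chi}\,p^\chi g(p)\,\frac{\psi'(y)}{\psi(y)^\chi}.
\]
The left side is nondecreasing in $\lambda$, so $\Gamma$ has increasing differences. The function $\psi'/\psi^\chi$ is nonincreasing, because $\eta\psi(y)/\psi'(y)=1-e^{-\eta y}\le\chi$. Hence the right side is nonincreasing in $y$, and $\Gamma$ is concave in $y$.

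For $a,b\ge0$, write
\[
\Gamma(\lambda+a,y-b)-\Gamma(\lambda,y)=[\Gamma(\lambda+a,y)-\Gamma(\lambda,y)]-[\Gamma(\lambda+a,y)-\Gamma(\lambda+a,y-b)].
\]
By the properties just listed, this is nonincreasing in $\lambda$ and nondecreasing in $y$. So, for $a,a',b,b'\ge0$ and arguments in the domain,
\begin{equation}\label{dir}
\Gamma(\lambda+a+a',y-b-b')+\Gamma(\lambda,y)\le\Gamma(\lambda+a,y-b)+\Gamma(\lambda+a',y-b').
\end{equation}

Fix $K\ge\beta$. Choose $\kappa$ to be a Lipschitz constant of $y\mapsto H(\lambda\psi(y))$ on $[d,d'+TG_{\theta'}(K,0)]$ for all $\lambda\le K$. Let $f$ and $f'$ be the $m$-th iterates of \eqref{BT}, started from $0$, for $\theta$ and $\theta'$. We show by induction on $m$ that
\begin{gather}
d+\nabla_tf(t,\nu)\le\bar y,\qquad d'+\nabla_tf'(t,\nu)\le\bar y,\label{P1}\\
f\text{ is submodular},\qquad f'-f\text{ is increasing}.\label{P2}
\end{gather}
Observe that $\lambda\wedge K$ is increasing and submodular.

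\emph{Step 2: the bound \eqref{P1}.} Suppose $\bar y<\infty$, and put $b_r(t)=\psi(\bar y)\int_t^T\varphi(s,r)\ud s$. It suffices to propagate the inequalities $\nabla_rf(t,\cdot)\le b_r(t)$, which imply \eqref{P1}. If they hold, then \eqref{mix}, the Lipschitz property of $H$ and the bound $\nabla_r\lambda(t,\cdot)\le\varphi(t,r)$ give
\[
\nabla_r\mathcal Bf(t,\nu)\le\kappa b_r(t)+\psi(\bar y)\varphi(t,r).
\]
Integration yields $\nabla_r\mathcal Tf(t,\nu)\le b_r(t)$. The same argument applies to $f'$.

\emph{Step 3: submodularity.} Fix $t,\nu,r,s$. For $i,j\in\{0,1\}$, let $\lambda_{ij}$ and $y_{ij}$ be the values of $\lambda(t,\cdot)\wedge K$ and $d+\nabla_tf(t,\cdot)$ at $\nu+i\delta_r+j\delta_s$. The $\lambda_{ij}$ are nondecreasing in $i$ and $j$, and the $y_{ij}$ are nonincreasing. Put $Q=\nabla_r\nabla_sf(t,\nu)\le0$ and
\[
e=(y_{11}-y_{10}-y_{01}+y_{00})^+=\big(\nabla_r\nabla_sf(t,\nu+\delta_t)-Q\big)^+\le-Q .
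\]
The number $\tilde y=y_{10}+e$ satisfies $\tilde y\le y_{00}$, because $y_{11}\le y_{01}$. It also satisfies $y_{11}\le\tilde y+y_{01}-y_{00}$. Monotonicity and \eqref{dir} give
\begin{align*}
\Gamma(\lambda_{11},y_{11})&\le\Gamma(\lambda_{10}+\lambda_{01}-\lambda_{00},\ \tilde y+y_{01}-y_{00})\\
&\le\Gamma(\lambda_{10},\tilde y)+\Gamma(\lambda_{01},y_{01})-\Gamma(\lambda_{00},y_{00})\\
&\le\Gamma(\lambda_{10},y_{10})+\Gamma(\lambda_{01},y_{01})-\Gamma(\lambda_{00},y_{00})+\kappa e .
\end{align*}
Thus $\nabla_r\nabla_s\mathcal Bf(t,\nu)\le\kappa Q+\kappa e\le0$, and $\mathcal Tf$ is submodular.

\emph{Step 4: the two retentions.} Let $h=f'-f$, and fix $t,\nu,r$. For $i\in\{0,1\}$, let $\lambda_i$, $y_i$ and $z_i$ be the values at $\nu+i\delta_r$ of
\[
\lambda(t,\cdot)\wedge K,\qquad d+\nabla_tf(t,\cdot),\qquad d'-d+\nabla_th(t,\cdot).
\]
Then $\lambda_1\ge\lambda_0$, $y_1\le y_0$, $z_i\ge0$ and $y_i+z_i\le\bar y$. With $z=z_0\wedge z_1$ we have
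\[
z_0-z=\big(\nabla_rh(t,\nu)-\nabla_rh(t,\nu+\delta_t)\big)^+\le\nabla_rh(t,\nu).
\]
By Step 1,
\begin{align*}
\Gamma(\lambda_1,y_1+z_1)-\Gamma(\lambda_1,y_1)&\ge\Gamma(\lambda_0,y_0+z)-\Gamma(\lambda_0,y_0)\\
&\ge\Gamma(\lambda_0,y_0+z_0)-\Gamma(\lambda_0,y_0)-\kappa\nabla_rh(t,\nu).
\end{align*}
This says that $\nabla_r(\mathcal B_{\theta'}f'-\mathcal B_\theta f)\ge0$, which completes the induction.

Letting $m\to\infty$ and then $K\to\infty$ in \eqref{P2} proves (i) and (iii). Finally, $\lambda g(\lambda\psi(y))=k(\lambda\psi(y))/\psi(y)$ is nondecreasing in $\lambda$ and nonincreasing in $y$. Hence (ii) follows from (i).
\end{proof}

We can now state our main result. If $g$ is constant above a level $p_0$, the effort never changes at exposures above $p_0$, so we leave this case aside.

\begin{theorem}\label{main}
Fix $\eta\ge0$, a self-protection technology, and $p_0\ge0$ such that $g$ is not constant on $(p_0,\infty)$. The following statements are equivalent.
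\begin{itemize}
\item[(a)] We have $p_\theta\le p_{\theta'}$ for every horizon, claim law, intensity satisfying Assumption \ref{ass}, and retentions $\theta<\theta'$, provided that the model is finite at $\theta'$ and $\beta\psi(d(\theta))>p_0$.
\item[(b)] On $(p_0,\infty)$, the function $k$ is nondecreasing if $\eta=0$, and constant if $\eta>0$.
\end{itemize}
If \textup{(b)} holds, then in all these models the optimal efforts at $\theta'$ are at least as large as those at $\theta$, at the same time and after the same history.

If \textup{(b)} fails, then \textup{(a)} fails in a linear Hawkes model with piecewise constant baseline and kernel. If in addition $p_0=0$ or $g$ is not eventually constant, this model can be chosen so that, on an initial time interval and until the first claim, every optimal effort at $\theta'$ is strictly smaller than every optimal effort at $\theta$.
\end{theorem}

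Here and below, statements on optimal efforts are understood up to null sets.

\begin{proof}
If (b) holds, then \eqref{band} holds with $\bar y=\infty$, since $\chi=0$ for $\eta=0$ and $\chi=1$ for $\eta>0$. Theorem \ref{suff} gives $p_\theta<p_{\theta'}$, and hence the ordering of the efforts. The assertions for the case where (b) fails are proved in Appendix \ref{app}.
\end{proof}

Since $0<k(p)\le p$, the function $k$ is never constant on $(0,\infty)$. Taking $p_0=0$ gives the following.

\begin{corollary}
The optimal self-protection effort is nondecreasing in the retention in every finite model satisfying Assumption \ref{ass} if and only if $\eta=0$ and $k$ is nondecreasing on $(0,\infty)$.
\end{corollary}

\subsection{Some classes of technologies}\label{sec:ex}
\begin{itemize}
\item[(i)] Let $c_1$ be convex and $\gamma_1$ log-convex. Then $c_1(u)+e^x\gamma_1(u)$ is jointly convex in $(x,u)$. Hence $H(e^x)$ is convex and $k$ is nondecreasing. For a risk-neutral agent, substitution holds whatever the memory of the claims.

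\item[(ii)] Let $U_1=[0,\infty)$, $\gamma_1(u)=e^{-au}$ and $c_1(u)=bu$. Then $k(p)=\min\{p,b/a\}$. Substitution holds for every risk aversion, in every finite model with $\beta\psi(d(\theta))>b/a$. Conversely, suppose $k\equiv k_0$ above $p_0$. Then the efforts used there cost $H-k=\text{const}+k_0\log(1/g)$, so the impact is exponential in expenditure on that range. Note also that $g$ is never eventually constant when $U_1=[0,\infty)$.

\item[(iii)] Let $U_1=[0,\infty)$, $\gamma_1(u)=(1+u)^{-a}$ and $c_1(u)=bu$. Then $g(p)=(b/(ap))^{a/(1+a)}$ for $p\ge b/a$. Let $\eta>0$ and $\beta\psi(d(\theta))>b/a$. Theorem \ref{suff}, with $\eta\bar y=\log(1+a)$, gives substitution when $\eta d(\theta')+a\bar n\le\log(1+a)$. By Theorem \ref{main}, this restriction cannot simply be dropped.

\item[(iv)] Let $\gamma_1(u)=1-u$ and $c_1(u)=u^2/2$ on $[0,\zeta_1]$, with $1/2<\zeta_1<1$. Then $k(p)=p(1-p)$ decreases on $(1/2,\zeta_1)$. Complementarity occurs in some Hawkes model even for a risk-neutral agent.
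\end{itemize}

\section{Self-insurance and market insurance}\label{sec:si}

Consider pure self-insurance with $\eta>0$ and no contagion, so that $D=0$. The function $(\theta,\gamma)\mapsto\bE[e^{\eta\theta\gamma Z_1}]$ has strictly increasing differences, so the optimal effort is nondecreasing in $\theta$. This is conclusion (A). The next result shows that contagion can overturn it. It covers pure self-insurance ($\zeta_1=0$) and the impact function $\gamma_2(u)=1-u$ on $[0,1]$ used in \cite[Section 5]{CC}.

\begin{theorem}\label{selfins}
Let $\eta>0$, $U=[0,\zeta_1]\times[0,\zeta_2]$ and $\gamma_2(\zeta_2)=0$. Fix a claim law, retentions $\theta<\theta'$ and $\varepsilon>0$. There are $\sigma>0$ and a finite linear Hawkes model, with piecewise constant baseline and kernel $\varphi(t,s)=a\mathbf 1_{\{t-s>L\}}$, with the following property. On $[0,\sigma]$ and until the first claim, every optimal strategy at $\theta$ is within $\varepsilon$ of $(\zeta_1,\zeta_2)$, while every optimal strategy at $\theta'$ is within $\varepsilon$ of $(0,0)$.
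\end{theorem}

\begin{proof}
Choose $\mu>0$ with $\mu\psi(d(\theta'))<c_2(\zeta_2)$. A minimizer for $G_{\theta'}(\mu,0)$ then has $u^{(2)}<\zeta_2$, and so $G_\theta(\mu,0)<G_{\theta'}(\mu,0)$.

For $x\in\{\theta,\theta'\}$ we have $G_x(\lambda,0)\le c_2(\zeta_2)$. Since $\gamma_1\ge\gamma_1(\zeta_1)>0$, the minimizers satisfy $u^{(2)}\to\zeta_2$ as $\lambda\to\infty$. Hence $G_x(\lambda,0)\to c_2(\zeta_2)$. We can therefore fix $a$ so large that
\[
R_x:=G_x(\mu+a,0)-G_x(\mu,0)\quad\text{satisfies}\quad 0\le R_{\theta'}<R_\theta .
\]

For $L>1$ put $\mu_0=\exp(-\eta L(R_\theta+R_{\theta'})/2)$, and let $L\to\infty$. Uniformly in $\bu$ and in $D\geq0$ with $|D-LR_{\theta'}|\le1$,
\[
\Psi^\bu_{\theta'}(\mu_0,D)\to c_1(u^{(1)})+c_2(u^{(2)}).
\]
Uniformly in $\bu$ and in $D$ with $|D-LR_\theta|\le1$,
\[
\frac{\eta}{\mu_0e^{\eta D}}\Psi^\bu_\theta(\mu_0,D)\to\gamma_1(u^{(1)})\,e^{\eta d(\theta\gamma_2(u^{(2)}))}.
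\]
The two limits have the unique minimizers $(0,0)$ and $(\zeta_1,\zeta_2)$. Fix $L$ so large that, for such $D$, all minimizers lie within $\varepsilon$ of these points.

Take $T=2L$ and $\sigma\le1$. Let the baseline be $\mu_0$ on $[0,\sigma]$, $\sigma$ on $(\sigma,L]$, and $\mu$ on $(L,2L]$. Claims after $L$ have no offspring. Hence the model is finite, and
\[
w_x(L,\delta_t)-w_x(L,0)=(L-t)R_x,\qquad t\le\sigma .
\]
On $[0,L]$ the intensity equals the baseline, whose integral tends to $0$ with $\sigma$. Moreover, $G_x(\lambda,D)\le\lambda\psi(d(x)+D)$. For $|\nu|\le1$, the cost of null effort bounds $D_x(\cdot,\nu)$ uniformly in $\sigma$. Thus \eqref{HJB} gives $\sup_{t\le\sigma}|D_x(t,0)-LR_x|\to0$ as $\sigma\to0$. For small $\sigma$, Theorem \ref{ver} gives the result.
\end{proof}

The mechanism is simple. After a claim the agent will self-insure almost completely, so coverage hardly matters. Coverage therefore improves only the future in which no claim occurs, and this makes the first claim more costly.

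\section{The Markovian case}\label{sec:markov}

We return to pure self-protection and consider the exponential Hawkes intensity
\begin{equation}\label{exp}
\ud\lambda_t=-\alpha(\lambda_t-\beta)\ud t+\ell\,\ud N_t,\qquad\lambda_0\ge\beta,
\end{equation}
where $N$ counts the claims, $\alpha\ge0$ and $\beta,\ell>0$. Let $v(\tau,\lambda,d)$ be the value when the remaining horizon is $\tau\le T$, the current intensity is $\lambda\ge\beta$, and a retained claim has certainty equivalent $d$. Write $f^+(\tau,\lambda,d)=f(\tau,\lambda+\ell,d)$. The exposure is
\[
p=\lambda\psi(y),\qquad y=d+v^+-v .
\]
In this model the second condition in \eqref{band} is not needed.

\begin{theorem}\label{markov}
Let $\eta\ge0$ and $\theta<\theta'$. Assume that
\begin{itemize}
\item[(i)] $k$ is nondecreasing on $(0,\infty)$, and $g$ equals a constant $g_\infty$ on some half-line $[\bar p,\infty)$;
\item[(ii)] $\ell\le\beta e^{\eta d(\theta)}$;
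\item[(iii)] the model \eqref{exp} is finite at $\theta'$ for every $\lambda_0\ge\beta$.
\end{itemize}
Then, for $d\in[d(\theta),d(\theta')]$, the value $v$ is concave in $\lambda$. The exposure $p$ is nondecreasing in $\lambda$ and $\tau$, and strictly increasing in $d$. The optimal effort is unique, and it is nondecreasing in the intensity, in the remaining horizon and in the retention.
\end{theorem}

Condition (i) holds, for example, if $U_1$ is compact, $c_1$ is convex, $\gamma_1$ is log-convex, both are $C^1$, and $\gamma_1'(\zeta_1)<0$.

\begin{proof}
\emph{Step 1: smoothing.} Let $j_n$ be a smooth probability density supported in $[-1/n,1/n]$. Put
\[
g_n(p)=\int g(pe^x)j_n(x)\ud x,\qquad H_n(p)=\int_0^pg_n(q)\ud q .
\]
Then $g_n$ is smooth and nonincreasing on $(0,\infty)$, it satisfies (i), and $g_n(0+)=1$. Also $H_n\to H$ uniformly. By concave duality, $H_n$ comes from the technology $\gamma_1(u)=1-u$, $c_1(u)=\sup_p\{H_n(p)-(1-u)p\}$ on $[0,1-g_\infty]$.

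We shall prove that $v$ is concave in $\lambda$, that $p$ is nondecreasing in $\lambda$ and $\tau$, and that $v^+-v$ is nondecreasing in $d$. These properties pass to pointwise limits. By Remark \ref{stab}, we may therefore assume that $g$ is smooth.

\emph{Step 2: regularity.} Put $\xi=(\lambda-\beta)e^{-\alpha\tau}$ and $W(\tau,\xi)=v(\tau,\beta+\xi e^{\alpha\tau},d)$. Equation \eqref{HJB} says that $W(0,\xi)=0$ and, in integrated form,
\begin{equation}\label{ODE}
\partial_\tau W(\tau,\xi)=H\Big((\beta+\xi e^{\alpha\tau})\,\psi\big(d+W(\tau,\xi+\ell e^{-\alpha\tau})-W(\tau,\xi)\big)\Big).
\end{equation}
If $\xi\ge\bar\xi:=\bar p/\psi(d(\theta))$, all future exposures exceed $\bar p$, and the optimal effort is constant. The claims then form a linear Hawkes process. By its Poisson cluster representation \cite{HO}, the certainty equivalent is affine in the baseline. So $v=A(\tau,d)+B(\tau,d)\lambda$ in this region. Substituting in \eqref{ODE} gives
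\begin{equation}\label{Ric}
B_\tau=-\alpha B+g_\infty\psi(d+\ell B),\qquad B(0,d)=0,
\end{equation}
and $A_\tau=\alpha\beta B+\text{const}$. Hence $A$ and $B$ are smooth. Since \eqref{Ric} is scalar and autonomous, $B_\tau>0$, and comparison gives $B_d\ge0$.

Suppose $W$ is smooth in $(\tau,\xi,d)$ for $\xi\ge\xi_0$. For $\xi\ge\max\{\xi_0-\ell e^{-\alpha T},0\}$, equation \eqref{ODE} is then a scalar differential equation depending smoothly on $(\xi,d)$. Finitely many such steps show that $v$ is smooth on its whole domain.

\emph{Step 3: a system for the derivatives.} Let $\cL=\partial_\tau+\alpha(\lambda-\beta)\partial_\lambda$, which is the $\tau$-derivative at fixed $\xi$. Then
\[
\cL v=H(p),\qquad(\cL f)_\lambda=\cL f_\lambda+\alpha f_\lambda,\qquad\cL(f^+)=(\cL f)^+-\alpha\ell f_\lambda^+ .
\]
Below, $g$ and $g'$ are evaluated at $p$, and $\psi$ and $\psi'$ at $y$. Put
\[
X=-v_{\lambda\lambda},\qquad S=v_{\tau\lambda},\qquad x=-y_\lambda=\int_\lambda^{\lambda+\ell}X,\qquad\rho=g\lambda\psi' .
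\]
We have $p_\lambda=\psi-\lambda\psi'x$. Since $\psi'=1+\eta\psi$, we also have $(\lambda\psi')_\lambda=1+\eta p_\lambda$. By (i), the elasticity $\epsilon=-pg'/g$ lies in $[0,1]$, and
\begin{equation}\label{rho}
\rho_\lambda=g\Big[(1-\epsilon)(1+\eta p_\lambda)+\epsilon\,\frac{\lambda\psi'x}{\psi}\Big].
\end{equation}
Differentiating $\cL v=H(p)$ twice in $\lambda$, and then once in $\tau$ and once in $\lambda$, we obtain
\begin{align}
\cL X+(2\alpha+\rho)X&=-g'p_\lambda^2+gx(\psi'+1+\eta p_\lambda)+\rho X^+,\label{eX}\\
\cL S+(\alpha+\rho)S&=\rho S^++\rho_\lambda\int_\lambda^{\lambda+\ell}S.\label{eS}
\end{align}
Next, $\cL p=\alpha(\lambda-\beta)\psi+\lambda\psi'\cL y$, where $\cL y=H(p^+)-H(p)-\alpha\ell v_\lambda^+$. Differentiating in $\lambda$ gives
\[
\cL p_\lambda=\alpha\beta\psi'x+(1+\eta p_\lambda)\cL y+\lambda\psi'\big(g^+p_\lambda^+-gp_\lambda+\alpha\ell X^+\big).
\]
The term $-\alpha\ell v^+_\lambda$ in $\cL y$ has the wrong sign. We eliminate it with the $\lambda$-derivative of $\cL v=H(p)$, evaluated at $\lambda+\ell$:
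\[
\alpha v_\lambda^+=g^+p_\lambda^+-S^++\alpha(\lambda+\ell-\beta)X^+ .
\]
This yields
\begin{equation}\label{eP}
\begin{split}
\cL p_\lambda+(\rho-\eta\cL y)p_\lambda={}&\alpha\beta\psi'x+\int_\lambda^{\lambda+\ell}gp_\lambda+\ell S^+\\
&+(\lambda\psi'-\ell)g^+p_\lambda^++\alpha\ell\big(\lambda\psi'-\lambda+\beta-\ell\big)X^+ .
\end{split}
\end{equation}
Since $\lambda\ge\beta$ and $y\ge d$, assumption (ii) gives
\[
\lambda\psi'-\ell\ \ge\ \lambda\psi'-\lambda+\beta-\ell\ \ge\ \beta e^{\eta d}-\ell\ \ge\ 0 .
\]

\emph{Step 4: signs.} The functions $X$, $S$ and $p_\lambda$ are nonnegative for $\xi\ge\bar\xi$, by Step 2. At $\tau=0$ they equal $0$, $g\psi(d)$ and $\psi(d)$. Fix $d$, and let
\[
e(\tau)=\sup_{\lambda\ge\beta}\max\{0,-X,-S,-p_\lambda\}.
\]
On the compact set $\{\xi\le\bar\xi\}$, all the functions in \eqref{rho}--\eqref{eP} are bounded. There $x\ge-\ell e(\tau)$ and, by \eqref{rho}, $\rho_\lambda\ge-Ce(\tau)$. A product of two bounded quantities, each at least $-Ce(\tau)$, is at least $-C'e(\tau)$. So the right sides of \eqref{eX}, \eqref{eS} and \eqref{eP} are at least $-Ce(\tau)$. Integrating these equations at fixed $\xi$ gives $e(\tau)\le C\int_0^\tau e(r)\ud r$. By Gronwall's lemma, $e\equiv0$.

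Thus $v$ is concave in $\lambda$, and $p_\lambda\ge0$, $\rho_\lambda\ge0$ and $y_\tau=\int_\lambda^{\lambda+\ell}S\ge0$.

Finally, $\cL v_d=\rho(1+v_d^+-v_d)$, so $Q=v_{d\lambda}$ satisfies
\[
\cL Q+(\alpha+\rho)Q=\rho Q^++\rho_\lambda\Big(1+\int_\lambda^{\lambda+\ell}Q\Big).
\]
It vanishes at $\tau=0$ and is nonnegative for $\xi\ge\bar\xi$. The same Gronwall argument gives $Q\ge0$. Hence $v^+-v$ is nondecreasing in $d$, and $p$ is strictly increasing in $d$.

It remains to consider the effort for the original technology. Since $g$ is nonincreasing and $k$ is nondecreasing, $g$ is continuous. So the minimizer in \eqref{H} is unique and nondecreasing in $p$.
\end{proof}

\begin{remark}
Between claims, neither $\lambda$ nor $\tau$ increases, so the optimal effort is nonincreasing. At a claim it can only jump upwards. Condition (iii) holds whenever \eqref{Ric}, with $d=d(\theta')$, has a solution on $[0,T]$. Indeed, under the constant effort of Step 2, the process $\psi(C^\bu_{t,s}+A+B\lambda_s)$ is then a nonnegative local martingale. For $\eta=0$, substitution holds without (ii), by Theorem \ref{suff}. We do not know whether (ii) is needed for substitution when $\eta>0$.
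\end{remark}

\appendix
\section{Proof of the necessity part of Theorem \ref{main}}\label{app}

Assume that (b) fails. By Lemma \ref{fix} and Theorem \ref{ver}, the value depends on the claim law and on the retention only through $d(\theta)$. Any pair $0<d<d'$ is obtained by taking $Z_i\equiv d'$, $\theta=d/d'$ and $\theta'=1$. We therefore index values by $x\in\{d,d'\}$.

A \emph{block} is a linear Hawkes model on a bounded interval, with boundedly many generations, together with a function $a\ge0$ on that interval. Its baseline $\mu$, its kernel and $a$ are piecewise constant, and we require $\psi(d)\inf\mu>p_0$. The \emph{response} $R_x$ of the block is its initial value with baseline $\mu+a$ minus its initial value with baseline $\mu$.

\begin{lemma}\label{trigger}
If some block satisfies $R_{d'}<R_d$ for some $d<d'$, then the assertions in the last paragraph of Theorem \ref{main} hold.
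\end{lemma}

\begin{proof}
Choose $m$ so that $y':=d'+mR_{d'}<y:=d+mR_d$. Place $m$ copies of the block one after another, with no excitation between copies. Precede them by an interval $[0,\sigma]$ with constant intensity $\mu_0$, where each claim adds $a$ to the baseline of every copy. This is a finite linear Hawkes model.

By \eqref{DPP}, the values of the copies add up. So the contagion cost of a first claim at time $\sigma$ is $mR_x$. On $[0,\sigma]$, the value depends only on $\sigma-t$ and on the number of past claims, and it is continuous in $\sigma-t$ by \eqref{HJB}. Hence, for fixed $\mu_0$ and $\sigma\to0$, the two exposures before the first claim converge to $\mu_0\psi(y)$ and $\mu_0\psi(y')$, uniformly on $[0,\sigma]$. Any $\mu_0>p_0/\psi(d)$ then contradicts (a).

Since $g$ is not constant, subdividing an interval gives $q<\tilde q$ with $g(q)>g(\tilde q)$ and $\tilde q/q<\psi(y)/\psi(y')$. Choose $\mu_0$ such that
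\[
\mu_0\psi(y')<q<\tilde q<\mu_0\psi(y).
\]
For small $\sigma$ the efforts are then strictly reversed. The requirement $\mu_0\psi(d)>p_0$ is void if $p_0=0$. If $g$ is not eventually constant, it is met by taking $q$ large.
\end{proof}

It remains to construct such a block.

\subsection{The function $k$ is not nondecreasing on $(p_0,\infty)$}
The continuous function $x\mapsto H(e^x)$ is then not midpoint convex on $(\log p_0,\infty)$. So there are $q>p_0$ and $s>1$ with
\[
H(s^2q)-H(sq)<H(sq)-H(q).
\]
Fix $d>0$, and define $d'$ by $\psi(d')=s\psi(d)$. Take an interval of length one with zero kernel, $\mu=q/\psi(d)$ and $a=(s-1)\mu$. The inequality above is exactly $R_{d'}<R_d$. This settles the case $\eta=0$ and part of the case $\eta>0$.

\subsection{The function $k$ is nondecreasing and not constant on $(p_0,\infty)$, and $\eta>0$}
Now $g$ and $k$ are continuous on $(p_0,\infty)$. We use a block made of three consecutive intervals, with lengths $L_1,L_2,L_3$ and baselines $\mu_1,\mu_2,\mu_3$. A claim in the first interval adds $\ell_2$ to the intensity in the second, and $\ell_3$ to the intensity in the third. There is no other excitation. The function $a$ equals $\ell_2$ on the second interval and vanishes elsewhere.

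Let $\Delta$ be the forward difference on the integers. For $x\in\{d,d'\}$ and $j\in\{0,1\}$, put
\begin{gather*}
f_x(n)=L_2H\big((\mu_2+n\ell_2)\psi(x)\big),\qquad h_x(n)=L_3H\big((\mu_3+n\ell_3)\psi(x)\big),\\
q_x^j=\mu_1\psi\big(x+\Delta h_x(0)+\Delta f_x(j)\big),\\
M_x=\sup_n|\Delta^2f_x(n)|+\sup_n|\Delta^2h_x(n)|,\qquad\kappa_x=\frac{\eta\,k(q_x^0)}{1-e^{-\eta d}} .
\end{gather*}
The sequences $f_x$ and $h_x$ are nondecreasing and concave. In particular, $|\Delta^2f_x|\le\Delta f_x(0)$.

\begin{lemma}\label{expand}
The response of this block satisfies
\[
\Big|R_x-\Delta f_x(0)+L_1\big(H(q_x^0)-H(q_x^1)\big)\Big|\le M_x(\kappa_xL_1)^2e^{2\kappa_xL_1}.
\]
\end{lemma}

\begin{proof}
Use the baseline $\mu+ja$. Let $V_n(\tau)$ be the value when $n$ claims have occurred in the first interval and time $\tau$ remains in it. Put $I_n=V_{n+1}-V_n$ and $\widehat G(I)=H(\mu_1\psi(x+I))$. By \eqref{HJB},
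\[
V_n(0)=f_x(n+j)+h_x(n),\qquad V_n'=\widehat G(I_n).
\]
We have $I_n(0)\le\bar I:=\Delta f_x(0)+\Delta h_x(0)$ for all $n$. The intensity in the first interval does not depend on $n$, so \eqref{DPP} gives $0\le I_n(\tau)\le\bar I$. On $[0,\bar I]$,
\[
\widehat G'(I)=\frac{\eta\,k(\mu_1\psi(x+I))}{1-e^{-\eta(x+I)}}\le\kappa_x .
\]
Hence $|I_n'|\le\kappa_x|I_{n+1}-I_n|$. Gronwall's lemma gives $\sup_n|I_{n+1}-I_n|(\tau)\le M_xe^{2\kappa_x\tau}$. Consequently $|I_0(\tau)-I_0(0)|\le\kappa_x\tau M_xe^{2\kappa_xL_1}$. Since $\widehat G(I_0(0))=H(q_x^j)$, we get
\[
|V_0(L_1)-V_0(0)-L_1H(q_x^j)|\le\tfrac12M_x(\kappa_xL_1)^2e^{2\kappa_xL_1}.
\]
Subtracting the case $j=0$ from the case $j=1$ proves the lemma.
\end{proof}

We shall find a sequence of choices of $d<d'$ and of the parameters other than $L_1$ with the following properties.
\begin{itemize}
\item[(S1)] For $j=0,1$, both $\Delta f_d(j)$ and $\Delta f_{d'}(j)$ converge to the same finite limit $z_j$, and $b:=z_0-z_1>0$. The quantities $M_d$, $M_{d'}$ and $1/d$ are bounded.
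\item[(S2)] $d+\Delta h_d(0)\to\infty$.
\item[(S3)] $k(q^1_{d'})\ge(1+c)\,k(q^0_d)$ for a fixed $c>0$.
\end{itemize}

Let us first see that this suffices. Take $L_1=\varepsilon/k(q^1_{d'})$, with $\varepsilon\in(0,1]$ fixed. For $z\ge0$, the ratio $\psi(y+z)/\psi(y)$ decreases to $e^{\eta z}$ as $y\to\infty$. By (S1) and (S2), it follows that $q^0_{d'}/q^1_{d'}$ is bounded and that
\[
\liminf\log(q^0_{d'}/q^1_{d'})\ge\eta b,\qquad\log(q^0_d/q^1_d)\to\eta b .
\]
Since $g$ is nonincreasing, $k(q^0_{d'})\le k(q^1_{d'})\,q^0_{d'}/q^1_{d'}$. Together with (S3), this gives $\kappa_xL_1\le C\varepsilon$ for both values of $x$. Since $H'(p)=k(p)/p$ and $k$ is nondecreasing,
\begin{align*}
L_1\big(H(q^0_{d'})-H(q^1_{d'})\big)&\ge\varepsilon\log(q^0_{d'}/q^1_{d'}),\\
L_1\big(H(q^0_d)-H(q^1_d)\big)&\le\frac{\varepsilon}{1+c}\log(q^0_d/q^1_d).
\end{align*}
Lemma \ref{expand} now yields
\[
\limsup\,(R_{d'}-R_d)\le-\frac{c}{1+c}\,\eta b\,\varepsilon+C'\varepsilon^2,
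\]
with $C'$ independent of $\varepsilon$. This is negative for small $\varepsilon$, as required.

We construct the sequence in two cases.

\emph{Case 1: $k(2p)/k(p)\to1$ as $p\to\infty$.} By monotonicity, $k(sp)/k(p)\to1$ uniformly for $s$ in compact subsets of $[1,\infty)$. Choose $p_0<P<P'$ with $k(P)<k(P')$. Then choose $z>0$ and $r>0$ with
\[
P2^{-\eta z}>p_0,\qquad P2^{-\eta z}e^{\eta r}>P'.
\]
Let $d\to\infty$ and $d'=d+r$. Omit the third interval, so that $h_x=0$. Take $\mu_2=\ell_2=1$ and $L_2=z/k(\psi(d))$. Then
\[
\Delta f_x(j)=\frac{z}{k(\psi(d))}\int_{(j+1)\psi(x)}^{(j+2)\psi(x)}\frac{k(p)}p\,\ud p\ \longrightarrow\ z\log\frac{j+2}{j+1}.
\]
This gives (S1), and (S2) is clear. Define $\mu_1$ by $q^0_d=P$. Then $\mu_1\psi(d)\to P2^{-\eta z}>p_0$, and eventually $q^1_{d'}\ge\mu_1\psi(d')>P'$. So the baseline requirement and (S3) hold for large $d$.

\emph{Case 2: for some $c>0$ there are arbitrarily large $P$ with $k(2P)\ge(1+c)k(P)$.} Fix $d>0$ and let $d'\downarrow d$. Since $H$ is not affine on $(p_0,\infty)$, we can fix $L_2=1$, $\mu_2>p_0/\psi(d)$ and $\ell_2>0$ with $\Delta f_d(0)>\Delta f_d(1)$. Since $k$ is continuous, nondecreasing and not constant, there is $P_3>p_0$ such that $k(p)>k(P_3)$ for all $p>P_3$. Put $\mu_3=P_3/\psi(d)$ and $L_3=J\mu_3/\ell_3$, with $J>0$.

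The function $g$ is uniformly continuous on $[P_3,\infty)$. So, for fixed $d'$ and $J$, as $\ell_3\to0$,
\[
\Delta h_x(0)\to Jk(\mu_3\psi(x)),\qquad\sup_n|\Delta^2h_x(n)|\to0 .
\]
Recall that $k(\mu_3\psi(d'))>k(\mu_3\psi(d))>0$. For each $d'$ we can therefore take $J$ large, and then $\ell_3$ small, so that
\[
\sup_n|\Delta^2h_x(n)|\le1,\quad\Delta h_d(0)\ge\frac1{d'-d},\quad\Delta h_{d'}(0)\ge\Delta h_d(0)+\Delta f_d(0)+\frac{\log2}{\eta}.
\]
Then (S1) and (S2) hold, and $q^1_{d'}\ge2q^0_d$ whatever the value of $\mu_1$. Finally, choose $\mu_1>p_0/\psi(d)$ so that $q^0_d$ is one of the numbers $P$ above. This gives (S3).

In all cases Lemma \ref{trigger} applies, and the proof of Theorem \ref{main} is complete. \qed

\end{document}
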